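# Tight Recourse Bounds for Fully-Dynamic Decision Trees, With and Without History

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many vertices of a decision tree must change per insertion or deletion of an example, if every split must have Gini gain within an additive $\epsilon$ of the best one. Let $n$ bound the number of examples and let $d$ be the number of binary features. When $d$ and $1/\epsilon$ lie between $\operatorname{polylog} n$ and $\sqrt n$, the optimal amortized recourse is $\Theta(\epsilon^{-1}\log n)$, so the algorithm of Bressan, Damay and Sozio is optimal in this measure up to a constant. If the tree must also be history independent, so that deleted examples are exactly unlearned, the optimum becomes $\Theta(\epsilon^{-1}\log n\log d)$ for height limits between $2\log n$ and $\epsilon^{-1}\log n$. Finally, approximating the gains within a multiplicative factor $\rho$ requires recourse $\Omega(n/\rho)$. All lower bounds are unconditional.

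## 1 Introduction

Most decision trees are grown greedily: one picks the split of largest gain, partitions the examples, and recurses. When the training set changes, the greedy tree can change completely. Bressan, Damay and Sozio [1] therefore proposed to maintain an *$\epsilon$-feasible* tree, whose splits have gain within an additive $\epsilon$ of the maximum. Their algorithm, FuDyADT, rebuilds a subtree once the updates reaching it amount to about an $\epsilon$ fraction of its size. It reprocesses $O(\epsilon^{-1}\log n)$ examples per update. Their lower bound of $\Omega(d)$ on the update time does not say whether this much rebuilding is needed.

A second question concerns deletions. One motivation in [1] is the removal of personal data, yet FuDyADT can keep a split after the examples that caused it are gone. One would like the tree to be *history independent*, meaning that its distribution depends only on the current examples. A third question, raised in [1], is whether the additive error can be replaced by a multiplicative one.

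We answer these questions for *recourse*, the number of vertices that change per update. Recourse measures the stability of the model, and it bounds from below the time of any algorithm that edits a single explicit tree.

The main difficulty is the factor $\log n$. We need each update to push $\Theta(\log n)$ nested splits towards a change, and we use splits of constant gain for this purpose. However, the gains along the path of a random example have expected sum at most $1/2$. Thus only a tiny region of the data lies below many such splits, and it cannot absorb enough updates to affect the root. We overcome this with *routers*, which use a few updates to send the same static examples to meet each new batch of insertions.

We obtain the following results, the first two in the parameter range of Theorem 4.1.

- Every sequence of $\epsilon$-feasible trees, even one chosen offline, has amortized recourse $\Omega(\epsilon^{-1}\log n)$ on a certain input (Theorem 4.1). This matches FuDyADT.
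- History independence raises the lower bound to $\Omega(\epsilon^{-1}\log n\log d)$ (Theorem 4.2). We give an efficient algorithm that matches it up to an additive term equal to the maximum height (Theorem 3.1).
- Splits within a factor $\rho$ of the best gain require recourse $\Omega(n/\rho)$ (Theorem 4.3). For constant $\rho$ this is the recourse of retraining from scratch.

**Related Work.** Bressan and Sozio [2] obtained worst-case time bounds for the problem of [1], and Ta and Vu [3] proved space lower bounds for finding a single split in a stream. Limiting the changes to a retrained tree is studied in [4]. We know of no earlier recourse lower bound for $\epsilon$-feasible trees.

We use history independence in the weak sense of Naor and Teague [5]. Brophy and Lowd [6] unlearn exactly by caching counts and retraining subtrees, and Ullah et al. [7] derive exact unlearning from stability in total variation. Closest to our algorithm is that of Hara and Yoshida [8], who stabilize decision trees with the exponential mechanism [9]. They bound the average sensitivity, whereas we handle every update and guarantee every split.

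For a single choice among $d$ scores with error $\epsilon$, Epasto et al. [10] showed that the optimal Lipschitz constant is $\Theta(\epsilon^{-1}\log d)$. We show that a Gini tree pays this price $\Theta(\log n)$ times per update. Our proof adapts the fingerprinting method of Steinke and Ullman [11].

## 2 Preliminaries

Proofs omitted from the main text are in the Appendix. Logarithms are binary. An example is a pair $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. Means and covariances on a multiset $S$ refer to a uniformly random example.

**Definition 2.1.** The Gini index of $S$ is $g(S)=\operatorname{Var}(y)/2$. The Gini gain of a feature $f$ is $G(S,f)=\operatorname{Cov}(x_f,y)^2/(2\operatorname{Var}x_f)$, or $0$ if $f$ is constant on $S$.

These are the usual quantities, written for $\pm1$ values. Let $|S|=m$, and let $f$ split $S$ into sides of sizes $m_+$ and $m_-$. If a given label occurs $P_\pm$ times on the two sides, then
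$$G(S,f)=\frac2m\Big(\frac{P_+^2}{m_+}+\frac{P_-^2}{m_-}-\frac{(P_++P_-)^2}{m}\Big).\tag{1}$$
If the labels sum to $0$ on $S$ and to $Y$ on one side, then
$$G(S,f)=\frac{Y^2}{2m_+m_-}=\frac{2Y^2}{m^2-(m_+-m_-)^2}.\tag{2}$$
We need a sharper form of the smoothness lemma of [1].

**Lemma 2.2.** Let $S'=S+(x,y)$ with $|S|=m\ge1$, and let $\nu$ be the fraction of $S$ that disagrees with $x$ on $f$. Then $|G(S',f)-G(S,f)|\le6\nu/m$ and $|g(S')-g(S)|\le2/m$.

**Decision trees.** Let $S_v$ be the multiset of examples that reach a vertex $v$. The next definition is that of [1], with both tolerances equal to $\epsilon$.

**Definition 2.3.** A tree is *$\epsilon$-feasible* with pruning thresholds $(k,h)$ if every vertex $v$ satisfies the following.

1. It is a leaf if $|S_v|\le k$, or $g(S_v)=0$, or its depth is $h$. Otherwise it is internal whenever $g(S_v)\ge\epsilon$.
2. If it is internal, its split has gain at least $\max_fG(S_v,f)-\epsilon$.
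3. If it is a leaf, it carries a majority label of $S_v$.

We also make $v$ a leaf if all its examples have the same feature vector. This convention plays no role in the lower bounds.

**Algorithms.** An algorithm holds a tree for the *active set*, the multiset of examples inserted and not yet deleted, whose size is at most $n$. It is *history independent* if, for every fixed update sequence, the distribution of the final tree depends only on the final active set.

The *recourse* of an update is the number of vertices added to the tree, removed from it, or given a new split or label. Moving subtrees within the tree is free. Our lower bounds use only one fact: if the number of vertices splitting on $f$ grows by $t$, then at least $t$ vertices have acquired that split.

For constant $k$, FuDyADT rebuilds subtrees on sets of total size $O(\epsilon^{-1}\log n)$ per update, amortized [1, proof of Lemma 3.6]. If ties are broken against constant features, this also bounds its recourse.

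## 3 A History-Independent Decision Tree Algorithm

In this section the update sequence is fixed in advance, and operations on reals take constant time.

**Theorem 3.1.** Let $n,d\ge2$, $\epsilon\in(0,1]$ and $k\le1/\epsilon$. There is a history-independent algorithm whose tree is always $\epsilon$-feasible and for which every update has expected recourse
$$O\big(\min(h,d)+\epsilon^{-1}\log n\log d\big).$$
Its expected update time is $O(d\log n)$ times this bound, and it uses $O(nd)$ words.

A vertex holding $S$ chooses among $d+2$ *options*:

- each feature $f$, with score $u_f=G(S,f)$;
- *fallback*, with score $\epsilon/2$;
- *stop*, with score $\epsilon-g(S)$.

Let $\lambda=4\ln(d+2)/\epsilon$, and give option $a$ the weight
$$w_a=\max\big\{0,\ e^{\lambda u_a}-(d+2)^{-2}e^{\lambda\max_b u_b}\big\}.$$
Thus $w_a>0$ exactly when $u_a>\max_bu_b-\epsilon/2$.

For each depth $\eta$ and option $a$ we draw, once, an independent rate-one exponential $E_{\eta,a}$. When a feature vector enters the active set, it receives an independent uniform priority for each depth $\eta\le d$. These priorities are discarded with its last copy.

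> **Algorithm 1.** Build$(S,\eta)$
>
> 1. If $|S|\le k$, or $\eta=h$, or $S$ has one distinct feature vector, return a leaf.
> 2. Let the *winner* be the option $a$ minimizing $E_{\eta,a}/w_a$.
> 3. If the winner is *stop*, return a leaf.
> 4. If it is a feature, split on it. If it is *fallback*, split on the first feature that separates the two vectors of lowest depth-$\eta$ priority.
> 5. Recurse on both sides with depth $\eta+1$.

Leaves take the majority label, with ties resolved as $+1$. The algorithm maintains Build$(S,0)$ for the active set $S$, so it is history independent. Step 2 uses the exponential-clocks coupling (see [12]), for which we have the following bound.

**Lemma 3.2.** Let two score vectors satisfy $|u_a-u'_a|\le\delta_a\le\delta\le1/\lambda$ for all $a$, and let $a^*$ be the winner for $u$. With the same exponentials, the two winners differ with probability at most $2\lambda\,\mathbb E[\delta_{a^*}]+5\lambda\delta/(d+2)$.

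**Proof of Theorem 3.1.** We first check feasibility. The maximum score is at least $\epsilon/2$, so the winner has positive score. A winning feature is therefore nonconstant, and it is within $\epsilon/2$ of the best gain. If *fallback* wins, all gains are below $\epsilon$ and any split is allowed. If *stop* wins, then $g(S)<\epsilon$. If $g(S)=0$, only *stop* has positive weight. Hence the tree is $\epsilon$-feasible. No split has an empty side, so the height is at most $\min(h,d)$, and a subtree on $m'$ distinct vectors has fewer than $2m'$ vertices.

Now compare the trees for $S$ and $S+(x,y)$; this covers both insertions and deletions. Let $v_0,v_1,\dots$ be the path of $x$ in the first tree. Let $v_i$ hold $m_i$ examples with $m'_i$ distinct vectors. Call $v_i$ *disturbed* if adding $(x,y)$ to it

- (a) changes the outcome of step 1, or
- (b) changes the winner, or
- (c) changes the two vectors of lowest depth-$i$ priority.

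We rebuild at the first disturbed vertex and charge $m'_i+1$. If there is none, only a leaf label can change.

A rebuild with $m_i<6\lambda$ is charged $O(\lambda)$, so consider vertices with $m_i\ge6\lambda>k$. In case (a) we have $m'_i=1$. For the other cases, condition on the randomness of depths below $i$, which determines $S_{v_i}$. Case (c) has probability at most $2/(m'_i+1)$, so it contributes $O(1)$ per vertex of the path.

For case (b), define $\nu_i$ as in Lemma 2.2 if the winner at $v_i$ is a feature, as $1$ if it is *stop*, and as $0$ otherwise. By Lemmas 2.2 and 3.2, case (b) has probability at most
$$\frac{12\lambda\,\mathbb E[\nu_i]+30\lambda/(d+2)}{m_i}.$$
At every internal vertex $\nu_i\le1-m_{i+1}/m_i\le\ln(m_i/m_{i+1})$, so $\sum_i\nu_i\le1+\ln n$. The path has at most $d+1$ vertices. The expected charge is therefore $O(\min(h,d)+\lambda\log n)$.

For the running time, each vertex stores its label counts for each feature value and its two lowest-priority vectors, and each leaf stores its examples in a search tree. Testing a vertex takes time $O(d)$. During a rebuild we compute the counts of the child with fewer distinct vectors directly and obtain the others by subtraction, as in [1]. A rebuild on $m'$ distinct vectors then takes time $O(dm'\log n)$. ∎

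## 4 Lower Bounds

In this section $k$ is any fixed constant and $n$ is sufficiently large. We have not optimized constants or exponents.

**Theorem 4.1.** Let $\log^{16}n\le d\le n$, let $n^{-1/2}\le\epsilon\le\log^{-16}n$, and let $h\ge2\log n$. There is an update sequence on which every sequence of $\epsilon$-feasible trees has amortized recourse $\Omega(\epsilon^{-1}\log n)$.

**Theorem 4.2.** Under the same assumptions, every history-independent algorithm that maintains an $\epsilon$-feasible tree has expected amortized recourse $\Omega(\epsilon^{-1}\log n\log d)$ on some fixed update sequence.

**Theorem 4.3.** Let $h\ge2\log n$, $\epsilon\le1/4$ and $1\le\rho\le cn$ for a small constant $c>0$. Replace condition 2 of Definition 2.3 by the requirement that the gain be at least $\max_fG(S_v,f)/\rho$. Then some update sequence over $O(\log n)$ features forces amortized recourse $\Omega(n/\rho)$.

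Theorem 4.3 is proved in the Appendix. The other two theorems share one construction, with the following parameters.

- $R$ is the least integer with $\gamma:=2^{-11R}\le1/\log n$, and $C=\gamma^{-12}$.
- $\ell=\lfloor(\log d)/12\rfloor$ and $D=2^\ell$.
- $\Lambda$ is the largest power of two not exceeding $10^{-10}/\epsilon$. Thus $\Lambda=\Omega(\gamma^{-16})$.
- The *stages* are the integers $j_0\le j\le j_1$ with $n^{1/6}\le C^j\le n^{1/3}$, and the *ranks* are $r=0,\dots,R-1$. There are $\Theta(\log n)$ pairs $(j,r)$.
- $W_r=\gamma^{-10}2^{-22r}\ge\gamma^{-8}$ and $L_{j,r}=\Lambda W_rC^j$.

Examples described with entries $*$ come in twins: one twin has $+1$ in all those entries, and the other has $-1$. Every vertex that we force to split will have more than $k$ examples, depth below $h$, and a feature of gain above $\epsilon$. Since $g\ge G$, such a vertex must be internal.

**Gates.** A *gate* has a set of *candidate* features, a *peel* feature $e$, and an anchor size $M$. For each $\tau=\pm1$ it has an *anchor* of $M$ examples with label $\tau$, value $\tau$ on all candidates, and value $-1$ on $e$. Every other feature is either $*$ on both anchors or equal to one constant on both.

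**Lemma 4.4.** Suppose a vertex of an $\epsilon$-feasible tree holds the anchors of a gate and a further multiset $Q$ with label sum $0$ and $|Q|\le M/100$.

1. The vertex splits on a candidate.
2. Suppose the part of $Q$ sent to a child has size $q\ge7\epsilon M$, label sum $0$, and $e=+1$ throughout. Suppose every other feature that is constant on this child's anchor disagrees with the anchor on at most $q/6$ examples of each label. Then the child splits on $e$, and its anchor becomes a leaf.

**Payloads.** The next gadget turns a change of candidate into many changed vertices.

**Lemma 4.5.** There is a power of two $K$, depending only on $k$, with the following property. For $2\ell\le b\le\log n$ there is a *payload* of $L=16K^22^b$ examples. It has $D$ candidate features, $b$ address features and $2D$ *witness* features, and all other features are $*$ or constant. For each candidate $a$ and sign $\tau$, the part $Q$ with $x_a=\tau$ satisfies:

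1. $Q$ has size $L/2$ and label sum $0$. Every other candidate differs from $\tau$ on at most $|Q|/6$ examples of each label.
2. $Q$ has a unique $\epsilon$-feasible subtree, of height $b+1$. It uses each witness in a set $\Phi_a$ exactly $2^{b-\ell}$ times, and no other witness.

Moreover, $|\Phi_a\setminus\Phi_{a'}|=D/2$ whenever $a\ne a'$.

**The scaffold.** The static examples are organized as a binary tree of gates of four kinds. Stage $j$ begins with a selector of rank $0$. In the table, $L=L_{j,r}$, $L'=L_{j-1,0}$ and $\Gamma=\gamma L'=\Lambda\gamma^3C^j$, and $N$ is the number of static examples in a copy of stage $j-1$, including its lower stages.

| Gate | Candidates | Anchor size | Successor on side $-$ | Successor on side $+$ |
|---|---|---|---|---|
| selector of rank $r$ | $0,\dots,D-1$ | $10^6L$ | small fork | large fork |
| small or large fork | one | $10^3L$ or $2\cdot10^3L$ | half of a payload | selector of rank $r+1$, or a router if $r=R-1$ |
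| router | $0,\dots,C$ | $10^9L'$ | terminal with $N+\Gamma$ examples | copy of stage $j-1$ |
| terminal | a global feature $z$ | half its examples | none | none |

The scaffold is one copy of stage $j_1$. By "stage $j_0-1$" we mean a terminal with $2\cdot10^6L_{j_0-1,0}$ examples. Terminals have no peel feature. Copies of a stage share their features, as do the routers within a stage. Apart from this and $z$, all features are distinct.

An example is *placed at* a gate $v$ if, for each gate $u$ above $v$, it has $+1$ on the peel feature of $u$ and has, on all candidates of $u$, the sign of the side containing $v$. The anchors of $v$ are placed at $v$ and have $*$ on all features not yet specified.

Each selector has a payload of size $L$ on its candidates, placed at it. The payload has $+1$ on the peel features of the selector and its two forks, $-1$ on the candidates of these forks, and $*$ on all remaining unspecified features.

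A *pair* consists of two examples with opposite labels. Both have $z=y$, value $+1$ on all peel features and fork candidates, and $-1$ on unspecified features. Each selector has $W_rC^j$ static *bias pairs* placed at it, with value $+1$ on its candidate $0$.

By induction, the number of static examples placed at a selector is between $2\cdot10^6L$ and $2.01\cdot10^6L<2^{21}L$. The scaffold therefore has at most $n^{5/6}\operatorname{polylog}n$ examples. It uses $O(D\log^2n+\log^{13}n)\le d$ features. Each stage accounts for $4R+2$ levels of the decision tree, so all depths stay below $2\log n$.

**The updates.** The procedure Run$(j)$ inserts $C$ *blocks*. Block $t$ has a *name* $c_t$, and the names form a permutation of $1,\dots,C$. It also has a sign $\xi_{t,a}$ for every selector candidate $a$ of stage $j$. We choose the names and signs later.

> **Algorithm 2.** Run$(j)$. For $t=1,\dots,C$:
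>
> 1. Insert $\gamma C^j$ *control pairs*.
> 2. If $j>j_0$, call Run$(j-1)$. Otherwise insert $C^j$ *data pairs*.
> 3. Delete the control pairs of step 1.

Every pair inserted during iteration $t$, including those of nested calls, has the values $\xi_{t,a}$ on the selector candidates of stage $j$. On the router candidates of stage $j$ the values are as follows.

- A pair inserted during step 2 has $+1$ on $c_t$ and $-1$ elsewhere.
- In a pair from step 1, the positive example has $-1$ everywhere. The negative example has $-1$ on $c_t$ and $+1$ elsewhere.

A completed block consists of $C^j$ data pairs. The *checkpoints* of a call are the moments after $0,1,\dots,C$ of its iterations.

A *round* executes Run$(j_1)$ and then deletes all data pairs. There are at most $\log n\le1/\gamma$ stages, so a round makes $O(C^{j_1+1})$ updates, controls included. The full sequence inserts the scaffold and then performs $n$ rounds.

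**Lemma 4.6.** Consider the checkpoint after $i$ iterations of a call Run$(j)$, and any $\epsilon$-feasible tree.

1. The tree follows the scaffold: each gate splits on a candidate, the children of nonterminal gates split on the peel feature, and the payload halves have the subtrees of Lemma 4.5. All other vertices are leaves.
2. One copy of stage $j$ receives the $i$ completed blocks. No other data or control pair reaches any copy of stage $j$.
3. At a selector of rank $r$ in stage $j$, let $Z_a$ be the sum of $\xi_{t,a}$ over the blocks $t$ that reach it. The chosen candidate $a$ has $Z_a>\max_{a'}Z_{a'}-3W_r$. If all the sums are equal, then $a=0$.

**Proof.** We argue from the root down, with two invariants. First, no pair is separated before it reaches a terminal. Second, for $j'\ge j$, one copy of stage $j'$ receives exactly the pairs inserted and not yet deleted by the current call Run$(j')$. All other copies of stages receive only their static examples.

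Fix a copy of a stage $j'$. Call its data, control and own bias pairs *loose*. They comprise at most $3C^{j'+1}=o(\Gamma)$ examples, because $\Lambda=\Omega(\gamma^{-16})$. Every successor of a gate in this stage has at least $\Gamma$ static examples.

We check the hypotheses of Lemma 4.4. Besides its anchors, a selector holds at most $10^4L$ examples, a fork at most $2L$, a router at most $5\cdot10^6L'$, and a terminal only loose ones. Every successor has at least $\gamma^{12}M\ge7\epsilon M$ examples. Apart from $e$, an example can disagree with a constant feature of its anchor only if it is loose or belongs to the payload of the current selector. Below the selector, that payload contributes $L/2\le q/6$ examples. Below the fork, Lemma 4.5(1) applies. All label sums are zero as long as no pair is separated. A terminal splits on $z$, and both its children are pure.

It remains to find which candidates are chosen. We use the following consequence of (2). Suppose two candidates of a gate both have $Y=M$, and their side sizes differ by $\Delta'$ and $\Delta$, where $\Delta'\ge\Delta\ge0$. Since $m\le2.01M$, the gain of the first exceeds that of the second by at least
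$$\frac{2(\Delta'^2-\Delta^2)}{17M^2}.\tag{3}$$

*Selectors.* No candidate separates a pair or a block, and all candidates have $Y=M$. Let $\varphi_a$ be the sum of $x_a$ over the loose pairs present. Then $m_+-m_-=2\cdot10^3L+2\varphi_a\ge10^3L$. If $\varphi_{a'}-\varphi_a\ge W_rC^{j'}=L/\Lambda$, then (3) is at least $4\cdot10^{-10}/\Lambda>\epsilon$, so $a$ is not chosen.

For $j'=j$ we have $\varphi_a=C^j(Z_a\pm W_r)$ up to a term independent of $a$, with the plus sign only for $a=0$. This gives claim 3.

*Routers.* Let $n_c$ be the number of loose examples with $+1$ on candidate $c$. The difference $\Delta_c=m_--m_+$ equals a quantity independent of $c$ minus $2n_c$, and it lies in $[\Gamma/2,2\Gamma]$.

Suppose no controls of stage $j'$ are present. Then the router holds only completed blocks, so each $n_c$ is $0$ or $2C^{j'}$, and $n_0=0$. All candidates have $Y=M$. By (3), a candidate with $n_c>0$ loses to candidate $0$ by
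$$\Omega(\Gamma C^{j'}/M^2)=\Omega(1/(\gamma\Lambda))=\omega(\epsilon).$$
Hence all loose pairs go to the terminal on side $-$.

Now suppose the controls of the current block, named $c$, are present. For $j'>j$ this happens at exactly one router, which also receives the rest of that block. Put $\zeta=\gamma C^{j'}/M=10^{-9}/(\gamma\Lambda)$. Candidate $c$ has $Y=M$. Every other candidate $c'$ has $Y=(1-\zeta)M$, and $\Delta_{c'}\le\Delta_c+6C^{j'}$ because $n_c\le3C^{j'}$. By (2), the ratio of the gain of $c'$ to that of $c$ is at most
$$(1-\zeta)\big(1+8\Gamma C^{j'}/M^2\big)=(1-\zeta)(1+8\cdot10^{-9}\zeta)\le1-\zeta/2.$$
The gain of $c$ exceeds $0.48$ and $\zeta=\omega(\epsilon)$, so $c$ is chosen. It sends the pairs of the current call Run$(j'-1)$ to the next stage, and all other loose pairs, whole, to the terminal. Both invariants are preserved. ∎

Fix a selector $v$ of rank $r$ in stage $j$. At a checkpoint of Run$(j)$, all copies of $v$ except possibly one choose candidate $0$. Let $a(v)$ be the choice of the exceptional copy, or $0$ if there is none. It is a function of the tree alone. Lemmas 4.5 and 4.6 give:

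> (★) If $a(v)$ differs at two checkpoints of a call, then $\Omega(L_{j,r})$ vertices acquire a witness feature of $v$ between them.

Different selectors have different witnesses, so these charges add over selectors, ranks and stages.

**Proof of Theorem 4.1.** Use arbitrary names. For each rank $r$, divide the blocks of every call into consecutive *periods* of $8W_r$ blocks. In the first half of a period, every selector of rank $r$ has $\xi_{t,0}=-1$ and $\xi_{t,a}=+1$ for $a\ne0$. In the second half these signs are reversed.

A period of rank $r$ lies within a half-period of every smaller rank. Hence its blocks all reach the same selector of rank $r$, and a complete period contributes $0$ to every $Z_a$. At the start of a period, all selectors of rank $r$ therefore have $a(v)=0$. At its midpoint, one of them has $Z_1-Z_0=8W_r$, and so has $a(v)\ne0$.

By (★), each rank costs $\frac{C}{8W_r}\,\Omega(L_{j,r})=\Omega(\Lambda C^{j+1})$ per call. A round has $C^{j_1-j}$ calls of Run$(j)$. Summing over the $\Theta(\log n)$ pairs $(j,r)$ gives recourse $\Omega(\Lambda C^{j_1+1}\log n)$ for $O(C^{j_1+1})$ updates. ∎

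**Proof of Theorem 4.2.** We draw the update sequence at random, in advance and independently for each call. The names form a uniformly random permutation. For a selector of rank $r$, put
$$P=50\cdot2^rW_r/C,\qquad\theta=(\ln D)/P.$$
Each of its candidates $a$ receives an independent mean $p_a\in[0,P]$ with density $e^{-\theta p}/(A(1-p^2))$. The values of $P$ sum to $o(1)$ over the ranks, and the normalizer $A$ lies in $[1/(2\theta),2/\theta]$. Given the means, the signs $\xi_{t,a}$ are independent, with $\mathbb E\,\xi_{t,a}=p_a$.

Fix a call Run$(j)$, a selector $v$ of rank $r$, and $C/2<i\le C$. Let $a_i$ be the value of $a(v)$ after $i$ iterations. We show that
$$\Pr[a_i\ne a_{i-1}]\ge\theta/(16C).\tag{4}$$
Let $f_a(p)=\Pr[a_i=a\mid p_a=p]$. This depends on $p$ only through $\xi_{1,a},\dots,\xi_{i,a}$, so it is a polynomial.

*A candidate of mean zero is rarely chosen.* Fix all means, and fix a choice of candidates at the $r$ selectors above $v$ in its stage. Each block then reaches $v$ independently with some probability $\pi\ge2^{-r-1}$. Thus $Z_a$ is a sum of $i$ independent variables in $[-1,1]$, and $\mathbb E Z_a=i\pi p_a$. By Hoeffding's inequality it deviates by more than $W_r$ with probability at most $2e^{-W_r^2/(2C)}\le2e^{-\gamma^{-4}/2}$.

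A union bound over $a$ and the choices above $v$ has at most $D^R$ terms, so it totals $o(1/D)$. Outside this event, Lemma 4.6(3) gives
$$p_{a_i}\ge\max_ap_a-\frac{5W_r}{i\pi}\ge\max_ap_a-0.4P.$$
Each mean exceeds $P/2$ with probability at least $D^{-1/2}/4$. So among any $D-1$ means, one exceeds $P/2$ with probability $1-o(1/D)$. Hence $f_a(0)\le1/(8D)$ for every $a$.

*The choice correlates with the blocks.* Differentiating $\prod_{t\le i}(1+p\,\xi_{t,a})/2$ gives the fingerprinting identity
$$\mathbb E\Big[\mathbf 1_{a_i=a}\sum_{t\le i}(\xi_{t,a}-p)\ \Big|\ p_a=p\Big]=(1-p^2)f_a'(p).$$
Averaging over $p_a$ and integrating by parts, the right side becomes
$$\frac1A\int_0^Pe^{-\theta p}f_a'(p)\,dp\ \ge\ \frac\theta A\int_0^Pe^{-\theta p}f_a(p)\,dp-\frac{f_a(0)}A\ \ge\ \frac\theta2\Pr[a_i=a]-\frac{\theta}{4D}.$$
Summing over $a$ yields $\sum_{t\le i}\mathbb E[\xi_{t,a_i}-p_{a_i}]\ge\theta/4$.

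*The last block carries its share.* Given the means, the first $i$ blocks, with their names and nested randomness, are exchangeable. The active set at the checkpoint is a symmetric function of them, since their controls have been deleted. By history independence, the law of the tree given the whole sequence depends only on that set. Hence the $i$ terms of the last sum are equal, and
$$\mathbb E[\xi_{i,a_i}-p_{a_i}]\ge\theta/(4C).$$
On the other hand, $a_{i-1}$ is independent of the signs of block $i$ given the means, so $\mathbb E[\xi_{i,a_{i-1}}-p_{a_{i-1}}]=0$. The two random variables differ by at most $4\cdot\mathbf 1_{a_i\ne a_{i-1}}$. This proves (4).

There are $2^r$ selectors of rank $r$ and $C/2$ values of $i$. By (4) and (★), the expected cost of this rank in one call is
$$\Omega(2^r\theta L_{j,r})=\Omega(\Lambda C^{j+1}\log D).$$
Summing as before gives expected amortized recourse $\Omega(\Lambda\log n\log D)$. Some fixed update sequence attains at least this average. ∎

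## 5 Conclusions and Future Work

In the range of Theorem 4.1, the recourse of FuDyADT cannot be improved by more than a constant factor. Exact unlearning costs a further factor $\Theta(\log d)$ when $h\le\epsilon^{-1}\log n$, and constant-factor approximation of the gains costs linear recourse.

Our additive lower bounds require $\epsilon\le\log^{-16}n$, and we do not know whether the factor $\log n$ is necessary for constant $\epsilon$. They also do not bound the time of algorithms that represent the tree implicitly or cache detached subtrees. It would be interesting to remove the term $\min(h,d)$ from Theorem 3.1 and to extend that theorem to real-valued features.

## A Appendix

### A.1 Supplementary material for Section 2

**Proof of Lemma 2.2.** Let $t=\nu m$ and $s=m-t$. If $t=0$, both gains vanish. Otherwise let $\mu$ and $\mu'$ be the mean labels of the $t$ disagreeing examples and of the other $s$ examples, with $\mu'=0$ if $s=0$. Then $G(S,f)=t\Psi/(2m^2)$, where $\Psi=s(\mu'-\mu)^2\le4m$.

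The insertion changes $\Psi$ by $(y-\mu)^2-\frac s{s+1}(y-\mu')^2\in[-4,4]$. So the gain changes by at most $\frac t2\big(\frac4{m^2}+4m\cdot\frac2{m^3}\big)=6\nu/m$. Finally, $g=(1-(\mathbb Ey)^2)/2$, and $\mathbb Ey$ changes by at most $2/m$. ∎

### A.2 Supplementary material for Section 3

**Proof of Lemma 3.2.** Shift both vectors so that $\max_au_a=0$. Using $|e^t-1|\le2|t|$ for $|t|\le1$, and $e^{\lambda u_a}\le w_a+(d+2)^{-2}$, we get
$$|w_a-w'_a|\le2\lambda\delta_aw_a+4\lambda\delta/(d+2)^2.$$
An option $a$ with $w_a,w'_a>0$ wins for both vectors with probability
$$\frac1{\sum_b\max(w_b/w_a,\,w'_b/w'_a)}\ge\frac{\min(w_a,w'_a)}{\sum_b\max(w_b,w'_b)}.$$
Hence the winners differ with probability at most $\sum_a|w_a-w'_a|/\sum_aw_a$. The claim follows because $\Pr[a^*=a]=w_a/\sum_bw_b$ and $\sum_bw_b\ge8/9$. ∎

### A.3 Supplementary material for Section 4

**Proof of Lemma 4.4.** A candidate has $|Y|\ge0.99M$ and $m\le2.01M$, so its gain exceeds $0.48$ by (2). For any other feature the two anchors cancel on each side. Thus $|Y|\le\min(|Q|,m_+,m_-)$, and the gain is at most $|Y|/m\le1/200$. This proves the first claim.

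For the second, apply (1) to the $q/2$ examples whose label is opposite to the anchor's. The sum $P_+^2/m_++P_-^2/m_-$ is

- equal to $q/4$ for $e$;
- at most $q^2/(2M)\le q/200$ for a feature that is $*$ on the anchor;
- at most $q/6+q^2/(4M)\le q/6+q/400$ for any other feature.

So $e$ wins by at least $\frac2{1.01M}\cdot\frac q{13}>\frac q{7M}\ge\epsilon$. ∎

The two remaining proofs use a multiset on which the greedy tree is complete.

**Lemma A.1.** For integers $K\ge16$ and $b\ge1$ there is a multiset $H$ of labeled addresses $(\alpha,y)$, with $2K^2$ examples for each $\alpha\in\{\pm1\}^b$ and label sum $0$. Let $H_u$ be its part with prefix $u$, and let $r=|u|$. For $r<b$, let $c_u=|\mathbb E[y\alpha_{r+1}]|$ on $H_u$. Then, on $H_u$:

1. $|\mathbb Ey|\le3/K$.
2. If $r<b$, then $\max\{2/(K^2b),\,2K/|H_u|\}\le c_u\le3/K$, and $|\mathbb E[y\alpha_t]|\le2/|H_u|$ for $t>r+1$.
3. If $r<b$ and $\chi$ is a product of some of $\alpha_1,\dots,\alpha_\ell$ with $\ell\le b/2$, then $|\operatorname{Cov}(\chi,y)|\le(1+o(1))c_u$ as $b\to\infty$ with $K$ fixed.

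**Proof.** Set $Y_\emptyset=0$. For $|u|=r<b$, define
$$\delta_u=2u_r\big(K+\lceil2^{b-r}/b\rceil\big)+e_u,\qquad Y_{(u,\pm1)}=(Y_u\pm\delta_u)/2,$$
where $u_0=1$. Here $e_u=0$ if $Y_u$ is even. Over the prefixes of length $r$ with odd $Y_u$, taken in lexicographic order, $e_u$ alternates between $+1$ and $-1$.

All $Y_u$ are integers. For a full address, $|Y_\alpha|\le\sum_{t=1}^b2^{-t}(2K+3+2^{t+1}/b)\le3K$. Give $\alpha$ exactly $K^2+Y_\alpha$ positive and $K^2-Y_\alpha$ negative examples. This proves claim 1, which also gives $c_u\le3/K$.

The label sum of $H_u$ is $2Y_u$, so $c_u=2|\delta_u|/|H_u|$. This gives the lower bounds on $c_u$. For $t>r+1$, the sum of $y\alpha_t$ on $H_u$ is $2\sum_v\delta_v$, over the extensions $v$ of $u$ of length $t-1$. The main terms cancel between siblings, and the $e_v$ sum to $0$ or $\pm1$. This proves claim 2.

For claim 3 we may assume $r<\ell$. On $H_u$, with $\alpha_0=1$,
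$$\mathbb E[y\mid\alpha_1,\dots,\alpha_\ell]=\mathbb Ey+\frac2{K^2b}\sum_{t=r+1}^\ell\alpha_{t-1}\alpha_t+O(2^{-b/2}).$$
Up to sign, the summands are distinct characters of the free bits, so $\chi$ correlates with at most one of them. The claim follows from $c_u\ge2/(K^2b)$. ∎

**Proof of Lemma 4.5.** Let $K\ge\max(16,k)$ be a power of two. Take each $(\alpha,y)\in H$ with all four values of two signs $(s_{+1},s_{-1})$, and with both twins. This gives $16K^22^b$ examples. The address features are $\alpha_1,\dots,\alpha_b$.

Identify the candidates with the subsets $a\subseteq[\ell]$, and write $\chi_a(\alpha)=\prod_{t\in a}\alpha_t$. Set $x_a=s_{\chi_a(\alpha)}$. For $\kappa\in\{\pm1\}^\ell$ and $\sigma=\pm1$, the witness $F_{\kappa,\sigma}$ equals $y\alpha_bs_\sigma$ if $\alpha$ begins with $\kappa$, and $*$ otherwise. Let $\Phi_a=\{F_{\kappa,\chi_a(\kappa)}:\kappa\in\{\pm1\}^\ell\}$. Distinct characters disagree on half of all $\kappa$, so $|\Phi_a\setminus\Phi_{a'}|=D/2$.

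On $Q$, the sign $s_{\chi_a(\alpha)}$ is fixed to $\tau$ and the other sign is free. Another candidate differs from $\tau$ on a quarter of $Q$. By Lemma A.1(1), each label makes up less than $3/5$ of that quarter. This proves claim 1.

Now consider the part of $Q$ with prefix $u$, where $r=|u|<b$, and put $c=c_u$. The feature $\alpha_{r+1}$ has gain $c^2/2$. We bound the others.

- A later address bit has gain at most $c^2/(2K^2)$.
- A candidate $a'$ has $\mathbb E[x_{a'}\mid\alpha,y]=\tau(1+\chi)/2$, where $\chi=\chi_a\chi_{a'}$. If $\chi$ is constant here, the gain is $0$. Otherwise $\operatorname{Var}x_{a'}=3/4$, and the gain is at most $(1+o(1))c^2/6$.
- A witness $F\in\Phi_a$ has $\mathbb E[Fy]=0$, since $\alpha_b$ is balanced. Lemma A.1(2), applied to the longer of $u$ and $\kappa$, gives $|\mathbb EF|\le c$. Thus $|\operatorname{Cov}(F,y)|\le3c/K$ and $\operatorname{Var}F\ge1/2$, so the gain is at most $9c^2/K^2$.
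- Every other feature is constant or independent of $y$.

So $\alpha_{r+1}$ wins by at least $c^2/4=\Omega(\log^{-2}n)>\epsilon$. At a full address beginning with $\kappa$, the witness $F_{\kappa,\chi_a(\kappa)}$ equals $\pm y$ and has gain above $0.4$, while all other features have gain $0$. That split is forced, and its children are pure. ∎

**Proof of Theorem 4.3.** Let $K$ be a sufficiently large constant multiple of $\lceil\sqrt\rho\,\rceil$, and let $b$ be maximal with $8K^22^b+2\le n$. Insert each $(\alpha,y)\in H$ with all four values of $(s_{+1},s_{-1})$. The features are $F=y\alpha_b$, the two signs $s_\sigma$, and the $2b$ products $s_\sigma\alpha_t$. The labels sum to zero, and every feature has gain $0$.

Fix $\sigma$. Insert two *extra* examples of opposite labels, with feature $s_\sigma$ equal to the label and all other features $+1$. Now only $s_\sigma$ has positive gain, so the root splits on it. Each child holds two copies of $H$ and one extra example.

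Consider a vertex of size $m$ that holds two copies of $H_u$, with $r=|u|<b$, and at most one extra example. Put $B=2|H_u|c_u\ge4K$. By Lemma A.1, the quantity $m\,|\operatorname{Cov}(x_f,y)|$ is

- at least $B-2$ for $s_\sigma\alpha_{r+1}$;
- at most $1+(B+1)(3/K+1/m)$ for $F$;
- at most $6$ for every other feature.

Every nonconstant feature has variance at least $1/2$. So $s_\sigma\alpha_{r+1}$ beats every other feature by a factor $\Omega(K^2)>\rho$. The Gini index exceeds $1/4$, so this split is forced.

At a full address, $F$ equals $y\alpha_b$ on all examples. This includes the extra one, which reaches an address with $\alpha_b=y$. All other features have gain $O(K^{-4})$. So $F$ is forced, and its children are pure.

The tree is therefore unique. It has $2(2^b-1)$ vertices that split on products $s_\sigma\alpha_t$, and none that split on products $s_{-\sigma}\alpha_t$. Replacing the extra examples by those for $-\sigma$ takes four updates and causes recourse $\Omega(2^b)=\Omega(n/\rho)$. Repeating this $n$ times proves the theorem. ∎
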